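\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}[teo]{Definition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{ass}[teo]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}
\begin{center}\framebox[\textwidth]{\parbox{0.95\textwidth}{\smallskip
{\bf Algorithm \thealgo: #2}\par\smallskip #3}}\end{center}}

\title{Newton methods for convex optimization with noisy Hessians: the critical accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurate Hessian estimates must be for the global convergence of a Newton-type method to become insensitive to ill-conditioning. The objective is any twice continuously differentiable strongly convex function on $\RR^n$ with condition number $\kappa$; no Lipschitz Hessian or self-concordance is assumed. Hessians with relative spectral error $\delta$ may be requested polynomially many times, and gradient evaluations are counted. We prove that the critical accuracy is $1/\sqrt{\min\{n,\kappa\}}$, up to logarithmic factors. Below it, logarithmically many gradients suffice from any starting point. If $\delta$ exceeds it by a factor $t$, every randomized algorithm needs about $t^{2/3}$ gradients or more. Above the threshold and in high dimension we obtain the optimal count at high accuracy $\epsilon$, which is of order $\delta\sqrt\kappa\ln(1/\epsilon)$. It is attained with Hessian-vector products.
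\end{abstract}

\section{Introduction}

We are concerned with the global behaviour of Newton-type methods for the problem
\begin{equation}\label{problem}
\min_{x\in\RR^n} f(x),
\end{equation}
where $f$ is smooth and strongly convex with condition number $\kappa$. We have in mind situations where accurate gradients are expensive, while second-order information is cheap but carries a relative error $\delta$.

The local theory is well understood. Subsampling and sketching provide such Hessian estimates, and near the solution they give a linear rate that depends on $\delta$ and not on $\kappa$, see e.g. \cite{PW,XYRRM,YLZ}. The global theory is much weaker. The available rates depend polynomially on $\kappa$ \cite{BBN,RM}, or they require the Hessian to vary slowly \cite{FRZU,KSJ,MBR,PW}. The contrast is visible in the analysis of linesearch Newton-CG methods with noise by Bellavia, Fabrizi and Morini \cite{BFM}. There, the accuracy of the Hessian enters only the local result. The global bound is of order $\kappa^3\ln(1/\epsilon)$ in the worst case, and it is the same for the exact Hessian as for any matrix with the same spectral bounds.

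We ask what inexact Hessians can contribute globally, whatever the method. We let the algorithm query them polynomially many times, at points of its choice, and we count the gradient evaluations needed to reduce the distance to the solution by a factor $\epsilon$. We prove three bounds.
\begin{enumerate}
\item[(a)] For every $\delta$, $O\big((1+\delta\sqrt\kappa)\ln(\kappa/\epsilon)\big)$ gradients suffice.
\item[(b)] If $\delta\le c_0\,n^{-1/2}\ln^{-3/2}(4\kappa)$, with $c_0>0$ an absolute constant, then $O(\ln(\kappa/\epsilon))$ gradients suffice.
\item[(c)] Every randomized algorithm with $Q$ Hessian queries needs
$$
\Omega\Big(\min\Big\{\delta\sqrt\kappa,\ \big(\delta^2n/\ln(nQ)\big)^{1/3}\Big\}\Big)
$$
gradients. In high dimension it needs $\Omega(\delta\sqrt\kappa\ln(1/\epsilon))$ if $\delta\sqrt\kappa\ge50$.
\end{enumerate}
Thus, in high dimension, inexact Hessians replace the condition number $\kappa$ by $\delta^2\kappa$. In every dimension, a fast global rate sets in at $\delta\approx1/\sqrt{\min\{n,\kappa\}}$. To our knowledge none of the three bounds was known. They are statements on oracle complexity, and the number of Hessian queries behind (b) is a large polynomial.

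Section \ref{sec2} describes the model. Sections \ref{sec3} and \ref{sec4} present and analyze the algorithms giving (a) and (b). Section \ref{sec5} contains the lower bound. In Section \ref{sec6} we combine the results and compare them with earlier work.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, $\|v\|_B^2=v^TBv$ and $t_+=\max\{t,0\}$. The symbol $\preceq$ denotes the positive semidefinite order. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Our setting}\label{sec2}

Let $B$ be symmetric positive definite. We call a symmetric matrix $\hat B$ a \emph{$\delta$-approximation} of $B$ if $(1-\delta)B\preceq\hat B\preceq(1+\delta)B$. Both algorithms use the following consequence.

\begin{lem}\label{cross}
If $\hat B$ is a $\delta$-approximation of $B$, then for all vectors $u,v$
$$|u^T(\hat B-B)v|\le\delta\|u\|_B\|v\|_B .$$
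\end{lem}
\begin{proof}
The matrix $B^{-1/2}(\hat B-B)B^{-1/2}$ has norm at most $\delta$.
\end{proof}

\subsection{Assumptions}

\begin{ass}\label{assf}{\rm (the objective)}
The function $f$ is of class $C^2$ and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x\in\RR^n$, where $0<\mu\le L$. We set $\kappa=L/\mu$.
\end{ass}

We denote the minimizer by $x^*$ and the minimum by $f^*$, and we let $V(x)=\nabla f(x)^T(x-x^*)$. The following inequalities are standard \cite{Nes}:
\begin{gather}
\tfrac\mu2\|x-x^*\|^2\le f(x)-f^*\le V(x)-\tfrac\mu2\|x-x^*\|^2,\qquad V(x)\le L\|x-x^*\|^2,\label{basic1}\\
\|\nabla f(x)\|^2/L\le V(x)\le\|\nabla f(x)\|^2/\mu .\label{basic2}
\end{gather}

\begin{ass}\label{assH}{\rm (relative noise in the Hessian)}
For a given $\delta\in(0,1)$, a Hessian query at $x$ returns a $\delta$-approximation $H(x)$ of $\nabla^2f(x)$.
\end{ass}

In the upper bounds the errors may depend arbitrarily on the history, and function values are never used. In the lower bound $H(x)$ is a fixed function of $x$, and a gradient evaluation may also return $f(x)$ and all higher derivatives exactly.

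In \cite{BFM} the estimates are accurate only with some probability. If each answer is a $\delta$-approximation with conditional probability at least a constant larger than $1/2$, and $\delta<1/5$, this case reduces to ours. One repeats the query and keeps an answer that lies within a factor $(1+\delta)/(1-\delta)$ of a majority of the answers. It is a $5\delta$-approximation, except with probability exponentially small in the number of repetitions.

\begin{defi}\label{defN}
Consider randomized algorithms that know $n,\mu,L,\delta$, start from $x_0$, and make at most $Q$ Hessian queries. Given $\epsilon\in(0,1/5)$, $N_\epsilon(Q)$ is the smallest number of gradient evaluations with which some such algorithm returns $\hat x$ satisfying
$$
\|\hat x-x^*\|\le\epsilon\|x_0-x^*\|
$$
with probability at least $3/4$, whenever Assumptions \ref{assf} and \ref{assH} hold.
\end{defi}

\section{Arbitrary noise level on the Hessian}\label{sec3}

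In this section we give a method whose cost does not depend on $n$. Assumption \ref{assH} remains valid when $\delta$ is increased, so we suppose $\delta\ge1/(8\sqrt\kappa)$. Let
$$
\sigma=32\delta^2L,\qquad\alpha=\frac1{8\delta\sqrt\kappa}\le1,\qquad\text{so that}\quad\alpha^2\sigma=\frac\mu2 .
$$
The method keeps the iterate $x_k$, its gradient $g_k$, and an auxiliary point $z_k$, with $z_0=x_0$. The step is an approximate zero of
\begin{equation}\label{res}
r_k(s)=2[\nabla f(x_k+s)-g_k]+(1+2\alpha)\sigma s+b_k,\qquad b_k=g_k-\alpha\sigma(z_k-x_k).
\end{equation}
For a quadratic $f$ this is a regularized Newton system. In general we estimate the gradient difference by a Hessian-vector product at a random point of the segment, as in \cite{Shen}; see also \cite{ACDFSS}. The outer scheme is an accelerated inexact proximal iteration in the spirit of \cite{MS}. The factor $2$ in (\ref{res}) is a form of Hessian-driven damping \cite{ACFR}. It dissipates the quantity
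$$
S_k(s)=s^T[\nabla f(x_k+s)-g_k],
$$
which is also the quantity that bounds the effect of the noise.

\algo{algo1}{$k$-th iteration}{
Given $x_k,z_k,g_k$, let $h=\delta^2/(800L)$, $q=1-\delta^4/100$, $J=\lceil200\delta^{-4}\ln(201\kappa)\rceil$.
\begin{description}
\item[Step 1.] Set $s^0=0$. For $j=0,\dots,J-1$, draw $t_j$ uniformly in $[0,1]$ and set
$$s^{j+1}=s^j-h\big[2H(x_k+t_js^j)s^j+(1+2\alpha)\sigma s^j+b_k\big].$$
\item[Step 2.] Draw $j\in\{0,\dots,J-1\}$ with probability proportional to $q^{-j}$. Set $s_k=s^j$ and $x_{k+1}=x_k+s_k$.
\item[Step 3.] Evaluate $g_{k+1}=\nabla f(x_{k+1})$ and set
$$\bar g_k=2g_{k+1}-g_k,\qquad z_{k+1}=\frac{z_k+\alpha x_{k+1}-\bar g_k/(\alpha\sigma)}{1+\alpha}.$$
\end{description}}

We first show that the step satisfies a residual condition in mean square.

\begin{lem}\label{inner}
Let Assumptions \ref{assf} and \ref{assH} hold. Then $\E\|r_k(s_k)\|^2\le2\sigma\,\E S_k(s_k)$.
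\end{lem}
\begin{proof}
We condition on the previous iterations and drop the index $k$ from $r_k$ and $S_k$. The map $r$ is the gradient of a $\sigma$-strongly convex function $\phi$, and it has Lipschitz constant at most $2L+3\sigma\le100L$.

Let $\hat r$ be the bracket in Step 1, evaluated at a given $s$ with a uniform $t$. Averaging over $t$ gives
$$\E[\nabla^2f(x_k+ts)s]=\nabla f(x_k+s)-g_k,\qquad\E[s^T\nabla^2f(x_k+ts)s]=S(s).$$
For $B=\nabla^2f(x_k+ts)$ we have $\|Bs\|^2\le L\,s^TBs$, and Lemma \ref{cross} gives $\|(H-B)s\|^2\le\delta^2L\,s^TBs$. Hence
$$
\|\E\hat r-r\|^2\le4\delta^2LS,\qquad\E\|\hat r-r\|^2\le16LS .
$$
By smoothness of $\phi$, and since $100Lh=\delta^2/8$,
\begin{align*}
\E\phi(s-h\hat r)-\phi(s)&\le h\Big[-\tfrac12\|r\|^2+2\delta^2LS+\tfrac{\delta^2}8(\|r\|^2+16LS)\Big]\\
&\le-\tfrac h8\|r\|^2-\tfrac h4\big(\|r\|^2-\tfrac\sigma2S\big).
\end{align*}
Let $e_j=\E\phi(s^j)-\min\phi$. Since $\|r\|^2\ge2\sigma(\phi-\min\phi)$ and $h\sigma/4=1-q$, we obtain
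$$
\tfrac h4\,\E\big[\|r(s^j)\|^2-\tfrac\sigma2S(s^j)\big]\le qe_j-e_{j+1}.
$$
Multiply by $q^{-j-1}$ and sum over $j<J$. The weights add up to $(q^{-J}-1)/(1-q)$, and $q^{-J}-1\ge4\cdot10^4\kappa^2$. Therefore
$$
\E\big[\|r(s_k)\|^2-\tfrac\sigma2S(s_k)\big]\le\frac{\sigma e_0}{q^{-J}-1}\le\frac{\|r(0)\|^2}{8\cdot10^4\kappa^2}.
$$
Finally, $\|s\|^2\le S(s)/\mu$ and $\mu\le2\sigma$ imply $\|r(0)\|^2\le2\|r(s)\|^2+4\cdot10^4\kappa^2\sigma S(s)$ for every $s$. The right-hand side above is then at most $\frac12\E\|r(s_k)\|^2+\frac\sigma2\E S(s_k)$, and the claim follows.
\end{proof}

\subsection{Complexity analysis}

Let $\Delta_k=f(x_k)-f^*$, $V_k=V(x_k)$ and $Z_k=\frac\mu4\|z_k-x^*\|^2$. We measure progress by
$$
\cE_k=(1-\alpha)\Delta_k+\alpha V_k+Z_k .
$$

\begin{lem}\label{lyap}
Let Assumption \ref{assf} hold. In every realization of Algorithm \ref{algo1},
$$
\Big(1+\frac\alpha2\Big)\cE_{k+1}\le\cE_k+\frac{\|r_k(s_k)\|^2}{2\sigma}-S_k(s_k).
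$$
\end{lem}
\begin{proof}
Write $r=r_k(s_k)$ and $S=S_k(s_k)$. Step 3 and (\ref{res}) give
\begin{gather}
\bar g_k=\alpha\sigma\big[(z_k-z_{k+1})+\alpha(x_{k+1}-z_{k+1})\big],\label{id1}\\
\alpha(z_{k+1}-x_{k+1})=s_k-\frac r{(1+\alpha)\sigma}.\label{id2}
\end{gather}
Take the inner product of (\ref{id1}) with $\alpha(z_{k+1}-x^*)$. Using $2u^Tv=\|u+v\|^2-\|u\|^2-\|v\|^2$ and $\|u+\alpha w\|^2\le(1+\alpha)(\|u\|^2+\alpha\|w\|^2)$, we get
$$
\alpha\bar g_k^T(z_{k+1}-x^*)\le Z_k-(1+\alpha)Z_{k+1}+\frac{\alpha\mu}4\|x_{k+1}-x^*\|^2-\frac{\|\bar g_k\|^2}{2(1+\alpha)\sigma}.
$$
Substitute (\ref{id2}) on the left, and use $\bar g_k^Tr\le\frac12\|\bar g_k\|^2+\frac12\|r\|^2$ and (\ref{basic1}). This yields
$$
\bar g_k^Ts_k+\alpha\bar g_k^T(x_{k+1}-x^*)\le Z_k-(1+\alpha)Z_{k+1}+\frac\alpha2(V_{k+1}-\Delta_{k+1})+\frac{\|r\|^2}{2\sigma}.
$$
By convexity,
\begin{align*}
\bar g_k^Ts_k&=g_{k+1}^Ts_k+S\ge\Delta_{k+1}-\Delta_k+S,\\
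\bar g_k^T(x_{k+1}-x^*)&=2V_{k+1}-V_k-g_k^Ts_k\ge2V_{k+1}-V_k-(\Delta_{k+1}-\Delta_k).
\end{align*}
Combining the last three inequalities,
$$
\Big(1-\frac\alpha2\Big)\Delta_{k+1}+\frac{3\alpha}2V_{k+1}+(1+\alpha)Z_{k+1}\le\cE_k+\frac{\|r\|^2}{2\sigma}-S .
$$
Since $\alpha\le1$, the left-hand side is at least $(1+\alpha/2)\cE_{k+1}$.
\end{proof}

\begin{teo}\label{upper1}
Let Assumptions \ref{assf} and \ref{assH} hold with $\delta\ge1/(8\sqrt\kappa)$. Each iteration of Algorithm \ref{algo1} uses one gradient and $O(\delta^{-4}\ln(2\kappa))$ inexact Hessian-vector products, and
$$
\E[f(x_k)-f^*]\le\frac{5L}4\Big(1+\frac1{16\delta\sqrt\kappa}\Big)^{-k}\|x_0-x^*\|^2 .
$$
Consequently, for every $\delta\in(0,1)$ we have $N_\epsilon(Q)=O\big((1+\delta\sqrt\kappa)\ln(\kappa/\epsilon)\big)$ for some $Q$ polynomial in $\kappa$ and $\ln(1/\epsilon)$.
\end{teo}
\begin{proof}
Lemmas \ref{inner} and \ref{lyap} give $\E\cE_k\le(1+\alpha/2)^{-k}\cE_0$. By (\ref{basic1}), $\cE_k\ge\Delta_k$ and $\cE_0\le\frac54L\|x_0-x^*\|^2$. The bound on $N_\epsilon(Q)$ follows from (\ref{basic1}) and Markov's inequality, after replacing $\delta$ by $\max\{\delta,1/(8\sqrt\kappa)\}$.
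\end{proof}

\section{Noise level below $n^{-1/2}$}\label{sec4}

In this section we remove the polynomial dependence on $\kappa$ from both the accuracy requirement and the gradient count. Fix $\theta\in(0,1/4]$ and suppose that Assumption \ref{assH} holds with
\begin{equation}\label{par}
\delta=\frac1{\sqrt n}\Big(\frac\theta{60\ell}\Big)^{3/2},\qquad\text{where }\ell=\ln(4\kappa).\qquad\text{Let }\beta=\frac\theta{2\ell}.
\end{equation}

The method has two ingredients. The first is a model $F$ whose gradient can be recovered from inexact Hessians with an error that is small in the norm of its own inverse Hessian. For a general convex function such an error can still be harmful, because the curvature may vanish a short distance away. The second ingredient removes this difficulty: we replace the trial point by a Gaussian whose covariance is adapted to the curvature.

We describe one iteration in coordinates centred at $x_k$, so that $x_k=0$. Let $g=\nabla f(0)$, which we may suppose nonzero, and let $V_0=V(0)=-g^Tx^*$. For a differentiable convex $\psi$ we write $B_\psi(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)^T(y-x)$. With $D(x)=B_f(x,0)$, define
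\begin{gather*}
R(x)=\beta\int_0^1D(tx)\,t^{-2-\beta}\,dt,\qquad K(x)=\int_0^1\nabla^2f(tx)\,t^{-\beta}\,dt,\\
F(x)=f(x)-f(0)-\theta g^Tx+R(x).
\end{gather*}

\begin{lem}\label{model}
The function $R$ is convex and $0\le R\le\theta D$. Moreover,
$$
\nabla F(x)=(1-\theta)g+K(x)x,\qquad\nabla^2F(x)=\nabla^2f(x)+\beta K(x),
$$
and $\mu I\preceq\nabla^2F(x)\preceq2LI$.
\end{lem}
\begin{proof}
Since $D(tx)\le\min\{t,\kappa t^2\}D(x)$ for $t\in[0,1]$, splitting the integral at $1/\kappa$ gives $R\le(\kappa^\beta/(1-\beta)-1)D$. Here $\kappa^\beta/(1-\beta)\le(4\kappa)^\beta=e^{\theta/2}\le1+\theta$. Differentiating under the integral sign, $\nabla^2R=\beta K$, and $0\preceq\beta K\preceq LI$. Finally, by Fubini's theorem,
$$
\nabla R(x)=\beta\int_0^1t^{-1-\beta}\int_0^t\nabla^2f(ux)x\,du\,dt=\int_0^1(u^{-\beta}-1)\nabla^2f(ux)x\,du,
$$
which equals $K(x)x-\nabla f(x)+g$.
\end{proof}

Let $\xi$ be a standard Gaussian vector. For $m\in\RR^n$ and a nonsingular $C\in\RR^{n\times n}$, let $X=m+C\xi$ and
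$$
G=\E\nabla F(X),\qquad A=\E\nabla^2F(X),\qquad\Psi=\E[X^TK(X)X].
$$
Gaussian integration by parts gives
\begin{equation}\label{stein}
\E[\nabla F(X)\xi^T]=AC .
\end{equation}
We call estimates $\hat G,\hat A,\hat\Psi$ \emph{true} if
\begin{equation}\label{true}
0.9A\preceq\hat A\preceq1.1A,\quad0.9\Psi\le\hat\Psi\le1.1\Psi,\quad\|\hat G-G\|_{\hat A^{-1}}^2\le12\delta^2\hat\Psi/\beta .
\end{equation}

\begin{lem}\label{sampling}
Let $\eta\in(0,1)$. From $g$ and $O(n^2\kappa^2/(\eta\delta^2))$ Hessian queries one can compute estimates that are true with probability at least $1-\eta$.
\end{lem}
\begin{proof}
Let $t\in(0,1)$ have density $(1-\beta)t^{-\beta}$ and be independent of $X$. Let $U=[\,I\ \ X\,]\in\RR^{n\times(n+1)}$ and $W=U^T\nabla^2f(tX)U/(1-\beta)$. Then
$$
\bar W=\E W=\begin{pmatrix}\E K(X)&\E[K(X)X]\\ \E[K(X)X]^T&\Psi\end{pmatrix}.
$$
By Assumption \ref{assf},
$$
\tr(\bar W^{-1}W)\le\kappa\tr\big((\E U^TU)^{-1}U^TU\big)=\kappa\big(n+\|X-m\|^2/\|C\|_F^2\big).
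$$
The equality holds because the trace does not change when the last column of $U$ is replaced by $X-m$. Thus the positive semidefinite matrix $\bar W^{-1/2}W\bar W^{-1/2}$ has mean $I$, and its squared Frobenius norm has mean at most $\kappa^2(n+2)^2$.

By Chebyshev's inequality, the average of $\lceil2\kappa^2(n+2)^2/(\eta\delta^2)\rceil$ independent copies of $W$ is a $\delta$-approximation of $\bar W$ with probability at least $1-\eta/2$. Using $H$ in place of $\nabla^2f$, we get a $3\delta$-approximation of $\bar W$. The same argument with $U=I$ gives a $3\delta$-approximation of $\E\nabla^2f(X)$.

Form $\hat G,\hat A,\hat\Psi$ from these two matrices by the formulas of Lemma \ref{model}. As $3\delta\le0.1$, the first two relations in (\ref{true}) hold. Lemma \ref{cross}, applied to $\bar W$ and the vectors $(w,0)$ and $(0,1)$, gives
$$
|w^T(\hat G-G)|^2\le9\delta^2\Psi\;w^T\E K(X)w\le(9\delta^2\Psi/\beta)\|w\|_A^2
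$$
for all $w$. This implies the third relation.
\end{proof}

Given a temperature $T>0$, the inner loop decreases the function
$$
\cF(m,C)=\E F(X)-T\ln\big|\det\big(\sqrt{L/T}\,C\big)\big|.
$$
This is the free energy of Gaussian variational approximation, whose stationary points satisfy $G=0$ and $C^TAC=TI$ \cite{OA}.

\algo{algo2}{$k$-th iteration}{
Given $x_k$, evaluate $g=\nabla f(x_k)$. Let $h=\theta/(20000\,n\ell\kappa^2)$ and $T=\theta\|g\|^2/(nL)$.
\begin{description}
\item[Step 1.] Set $m=0$, $C=\sqrt{T/L}\,I$ and $r=\frac1{32}\sqrt{T/\ell}$.
\item[Step 2.] Let $P=-g^Tm$. If $P>2nT\ell/\theta^2$, double $T$ and go to Step 1. Otherwise compute new estimates $\hat G,\hat A,\hat\Psi$.
\item[Step 3.] If any of the following conditions holds, perform the first applicable move and go to Step 2.
\begin{itemize}
\item[3.1] If $C^T\hat AC$ has a unit eigenvector $v$ with eigenvalue below $T/2$ or above $2T$, replace $C$ by $C(I+hvv^T)$ or $C(I-hvv^T)$, respectively.
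\item[3.2] If $\hat\Psi>2P_++4nT$, multiply $m$ and $C$ by $1-h$.
\item[3.3] If $\|\hat G\|_{\hat A^{-1}}>2r$, replace $m$ by $m-hr\hat A^{-1}\hat G/\|\hat G\|_{\hat A^{-1}}$.
\end{itemize}
\item[Step 4.] Draw a new $\xi$ and set $x_{k+1}=x_k+m+C\xi$.
\end{description}}

The next lemma shows that the iteration is well defined.

\begin{lem}\label{term}
Let Assumptions \ref{assf} and \ref{assH} hold with (\ref{par}), and suppose that all the estimates computed in the iteration are true. Then Step 4 is reached after $O(n^2\kappa^3\ell^3/\theta^2)$ estimates, and at that point
\begin{equation}\label{exit}
nT\le2\theta V_0,\qquad\tfrac14TI\preceq C^TAC\preceq4TI,\qquad\|G\|_{A^{-1}}\le\tfrac18\sqrt{T/\ell}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Accuracy of $\hat G$.} When test 3.3 is reached, Step 2 and test 3.2 ensure that $\hat\Psi\le8nT\ell/\theta^2$. By (\ref{true}) and (\ref{par}),
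\begin{equation}\label{Gerr}
\|\hat G-G\|^2_{\hat A^{-1}}\le\frac{192\,\delta^2n\ell^2T}{\theta^3}=\frac T{1125\,\ell}\le r^2 .
\end{equation}

\emph{Bounds on the level set.} After Step 1 we have $\cF\le nT$. Strong convexity gives $\E F(X)\ge F(m)+\frac\mu2\|C\|_F^2$. Also, $\frac\mu4s^2-T\ln(s\sqrt{L/T})\ge-\frac T2\ln\kappa$ for all $s>0$. Applying this to the singular values of $C$,
$$
\cF\ge F(m)+\tfrac\mu4\|C\|_F^2-\tfrac12nT\ln\kappa .
$$
Furthermore, $F(m)\ge\frac\mu4\|m\|^2-\|g\|^2/\mu$, and $\|g\|^2/\mu\le nT\kappa/\theta$ by the initial choice of $T$. Note that $1+\frac12\ln\kappa\le\ell\le\kappa/\theta$. Hence, as long as $\cF\le nT$,
\begin{equation}\label{level}
F(m)\le nT\ell,\qquad L\,\E\|X\|^2\le8nT\kappa^2/\theta,\qquad nT-\cF\le2nT\kappa/\theta .
\end{equation}

\emph{Descent.} Each move has the form $X\mapsto X+hY$. We claim that the derivative of $\cF$ with respect to $h$ at zero is at most $-r^2$.
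\begin{itemize}
\item For 3.1 it equals $\pm(v^TC^TACv-T)\le-0.4T$, by (\ref{stein}) and (\ref{true}).
\item For 3.2 it equals $nT-\E[\nabla F(X)^TX]=nT-\Psi+(1-\theta)P\le-nT$, because $\Psi\ge\hat\Psi/2$.
\item For 3.3 it is at most $-r(\|\hat G\|_{\hat A^{-1}}-r)\le-r^2$, by (\ref{Gerr}).
\end{itemize}
Since $\nabla^2F\preceq2LI$ and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, the second-order remainder is at most $h^2(L\,\E\|Y\|^2+nT)$. Here $\E\|Y\|^2\le\E\|X\|^2$ for the first two moves, and $\|Y\|^2\le r^2/(0.9\mu)$ for the third. By (\ref{level}) the remainder is at most $9h^2nT\kappa^2/\theta\le hr^2/2$. Thus every move decreases $\cF$ by at least $hr^2/2$. By induction (\ref{level}) holds throughout, and there are $O(n^2\kappa^3\ell^2/\theta^2)$ moves for each value of $T$.

\emph{The temperature.} We have $F(m)\ge f^*-f(0)+\theta P\ge\theta P-V_0$. If $nT\ge\theta V_0$, then (\ref{level}) gives $\theta P\le nT\ell+nT/\theta\le2nT\ell/\theta$, so $T$ is not doubled. By (\ref{basic2}), the initial value of $nT$ lies in $[\theta V_0/\kappa,\theta V_0]$. Therefore $nT\le2\theta V_0$ always holds, and there are at most $\lceil\log_2\kappa\rceil$ doublings.

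The last two relations in (\ref{exit}) follow from the failure of tests 3.1 and 3.3, together with (\ref{true}) and (\ref{Gerr}). In particular, $\|G\|_{A^{-1}}\le3\sqrt{1.1}\,r\le4r$.
\end{proof}

\subsection{Complexity analysis}

A small Newton decrement says little about a general convex function. The following lemma shows that it is a global certificate after Gaussian averaging. It takes the place of self-concordance in our analysis.

\begin{lem}\label{cert}
If the last two relations in (\ref{exit}) hold, then for every $y\in\RR^n$
$$
\E[\nabla F(X)^T(X-y)]\le\tfrac12\E B_F(y,X)+6nT .
$$
\end{lem}
\begin{proof}
Let $b_y=B_F(y,X)$, so that $\frac\mu2\|X-y\|^2\le b_y\le L\|X-y\|^2$. Every Gaussian vector $Y$ satisfies $\E\|Y\|^4\le3(\E\|Y\|^2)^2$. Hence the density $\pi=b_y/\E b_y$ has $\E\pi^2\le12\kappa^2$, and Jensen's inequality gives $\E[\pi\ln\pi]\le\ln\E\pi^2\le2\ell$. For a unit vector $v$ and $t>0$, the variational inequality for the entropy gives
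$$
t\,\E[\pi\,v^T\xi]\le\E[\pi\ln\pi]+\ln\E e^{tv^T\xi}\le2\ell+t^2/2 .
$$
Taking $t=2\sqrt\ell$, we obtain $\|\E[b_y\xi]\|\le2\sqrt\ell\,\E b_y$ for every $y$.

Now $b_m-b_y$ differs from $\nabla F(X)^T(y-m)$ by a constant. By (\ref{stein}),
$$
\|C^TA(y-m)\|=\|\E[(b_m-b_y)\xi]\|\le2\sqrt\ell\,(\E b_y+\E b_m).
$$
By (\ref{exit}), the left-hand side is at least $\frac12\sqrt T\,\|y-m\|_A$. It follows that
$$
G^T(m-y)\le\|G\|_{A^{-1}}\|y-m\|_A\le\tfrac12(\E b_y+\E b_m).
$$
By Jensen's inequality and (\ref{stein}),
$$\E b_m\le\E[\nabla F(X)^T(X-m)]=\tr(C^TAC)\le4nT.$$
The claim follows by writing $X-y=(X-m)+(m-y)$.
\end{proof}

\begin{teo}\label{upper2}
Let Assumptions \ref{assf} and \ref{assH} hold, let $0<\theta\le1/112$, and suppose that $\delta\le n^{-1/2}(\theta/(60\ell))^{3/2}$. Then
$$
N_\epsilon(Q)\le\bigg\lceil\frac{\ln(8\kappa/\epsilon^2)}{\ln(1/(56\theta))}\bigg\rceil
$$
for some $Q$ polynomial in $n$, $\kappa$, $1/\theta$ and $\ln(1/\epsilon)$.
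\end{teo}
\begin{proof}
Increase $\delta$ to the value in (\ref{par}). Consider an iteration in which all estimates are true, and condition on everything before Step 4. Let
$$w=\E V(X)+\E B_R(x^*,X).$$
Since $B_f(x^*,X)\le V(X)$, we have $\E B_F(x^*,X)\le w$. By Lemma \ref{model}, $R(x^*)\le\theta D(x^*)\le\theta V_0$, and so
$$
\nabla R(X)^T(X-x^*)=B_R(x^*,X)+R(X)-R(x^*)\ge B_R(x^*,X)-\theta V_0 .
$$
By convexity, $P\ge f(0)-f(m)\ge f^*-\E f(X)\ge-w$. As $\nabla F=\nabla f-\theta g+\nabla R$, we get
$$
\E[\nabla F(X)^T(X-x^*)]\ge w+\theta P-2\theta V_0\ge\tfrac34w-2\theta V_0 .
$$
Lemma \ref{cert} with $y=x^*$ and Lemma \ref{term} now give
\begin{equation}\label{contr}
\E V(x_{k+1})\le w\le24nT+8\theta V_0\le56\,\theta\,V(x_k).
\end{equation}

Let $N$ be the number in the statement. Run $N$ iterations, aborting if one of them exceeds the bound of Lemma \ref{term}. Choose $\eta$ in Lemma \ref{sampling} inverse polynomially small, so that all estimates are true with probability at least $7/8$. Let $I_k$ be the indicator that all estimates computed before $x_k$ are true. Then (\ref{contr}) gives $\E[I_{k+1}V(x_{k+1})]\le56\theta\,\E[I_kV(x_k)]$. By (\ref{basic1}),
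$$
\E\big[I_N\|x_N-x^*\|^2\big]\le\kappa(56\theta)^N\|x_0-x^*\|^2\le\tfrac18\epsilon^2\|x_0-x^*\|^2,
$$
and Markov's inequality completes the proof.
\end{proof}

\section{Lower bound}\label{sec5}

We start from Nesterov's quadratic chain \cite{Nes}. As in \cite{WS}, we place it along random orthonormal directions and give each link a dead zone, so that one exact evaluation reveals only one new direction. Exact Hessians would reveal the chain in the same way. To prevent inexact ones from doing so, we add a term that has curvature of order one along the directions not yet found, but is almost flat far along them. A link of stiffness $\delta^2$ to a hidden direction then changes the Hessian by a relative amount $O(\delta)$, which the oracle can suppress.

Suppose that $M=\delta\sqrt\kappa/50\ge1$, and let $\epsilon\in(0,1/5)$. By scaling and translation we take $L=25$, $\mu=25/\kappa$ and $x_0=0$. Set
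$$
c=\frac{\delta^2}{100}=M^2\mu,\qquad N=\Big\lfloor M\ln\frac1{5\epsilon}\Big\rfloor,\qquad p=N+\lceil M\rceil,\qquad\tau=\frac\epsilon{10\sqrt{\kappa M}} .
$$
Then $p\le M/\epsilon$ and $9\tau^2p\le1$. Let $\rho\in(0,1)$ solve $(1-\rho)^2=\rho/M^2$.

Given orthonormal $u_1,\dots,u_p\in\RR^n$, put $u_0=u_{p+1}=0$, $z_j=u_j^Tx$ and $v_j=z_j-z_{j+1}$. Extend vectors of $\RR^n$ by a zero last entry, and define on $\RR^{n+1}$
$$
\Phi(y)=\|y\|^2-\sum_{j=1}^p(|u_j^Ty|-3\tau)_+^2 .
$$
This function is convex: it is a Huber function of each coordinate $u_j^Ty$ plus the squared norm of the remaining ones. Let $\nu(x)>0$ be the solution of $\Phi((x,\tau)/\nu)=1$. Thus $\nu$ is a norm of $(x,\tau)$, and $\nu\ge\tau$. With $\omega_j=1$ for $j<p$ and $\omega_p=1-\rho$, define
\begin{align*}
\phi(x)&=\frac{\nu^2}2+\frac c2\sum_{j=0}^p\omega_j(|v_j|-2\tau\nu)_+^2-cz_1+\frac\mu2\|x\|^2,\\
q(x)&=\frac c2\sum_{j=0}^p\omega_jv_j^2-cz_1+\frac\mu2\|x\|^2 .
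\end{align*}
The hard function $f$ is the convolution of $\phi$ with a fixed smooth radial probability density supported in the ball of radius $\tau^2/8$. We denote by $\nu^{[k]}$, $\phi^{[k]}$ and $f^{[k]}$ the same objects with $u_j$ replaced by $0$ for all $j>k$.

\begin{lem}\label{hard}
The function $f$ satisfies Assumption \ref{assf}, and $q\le\phi\le q+\nu^2/2$.
\end{lem}
\begin{proof}
Let $y=(x,\tau)/\nu$. Coordinate by coordinate one checks that $\Phi\le\nabla\Phi^Ty\le2\Phi$ and $\|\nabla\Phi\|^2\le4\Phi$. So $a=\nabla\Phi(y)^Ty$ lies in $[1,2]$. By the implicit function theorem, $\|\nabla\nu\|\le2$, and $\nu$ and $\phi$ have locally Lipschitz gradients.

Each Huber term lies between $6\tau|z_j|/\nu-9\tau^2$ and $6\tau|z_j|/\nu$. Since $\Phi(y)=1$ and $9\tau^2p\le1$, the lower bound gives $3\tau\sum_j|z_j|\le\nu$. Hence
\begin{equation}\label{pull}
2c\tau\sum_{j=0}^p|v_j|\le\tfrac43c\nu\le\tfrac12\nu .
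\end{equation}
Together with $v^2-2t|v|\le(|v|-t)_+^2\le v^2$ for $t\ge0$, this proves $q\le\phi\le q+\nu^2/2$.

The ratio $\nu(tx)/t$ is strictly decreasing in $t>0$. So each set $\{|z_j|=3\tau\nu\}$ or $\{|v_j|=2\tau\nu\}$ meets every ray from the origin at most once, and has measure zero. Outside these sets $\nu$ and $\phi$ are smooth. There, let primes denote derivatives along a unit vector $d$. Let $\Pi$ be the orthogonal projector onto the complement of $\{u_j:|z_j|>3\tau\nu\}$, so that $\nabla^2\Phi(y)=2\Pi$. Differentiating $\Phi(y)=1$ twice gives
$$
\nu\nu''=\frac2a\|\Pi(d-\nu'y)\|^2 .
$$
Define $\gamma\ge0$ by $\gamma^2=(\nu^2/2)''=(\nu')^2+\nu\nu''$. Since $\|\Pi y\|\le1$,
\begin{equation}\label{mask}
|\nu'|\le\gamma,\qquad\|\Pi d\|\le\sqrt2\,\gamma,\qquad\gamma^2\le22 .
\end{equation}
With $\alpha_j=(u_j-u_{j+1})^Td-2\tau\nu'\sgn v_j$, we have
\begin{equation}\label{second}
\phi''=\mu+\gamma^2-2c\tau\nu''\sum_j\omega_j(|v_j|-2\tau\nu)_++c\sum_{|v_j|>2\tau\nu}\omega_j\alpha_j^2 .
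\end{equation}
By (\ref{pull}),
\begin{equation}\label{secondlow}
\phi''\ge\mu+\frac{\gamma^2}2+c\sum_{|v_j|>2\tau\nu}\omega_j\alpha_j^2 .
\end{equation}
Also $\sum_j\alpha_j^2\le8+32\tau^2(p+1)\le16$, so $\phi''\le\mu+22+16c\le25$. Thus $\mu I\preceq\nabla^2\phi\preceq25I$ almost everywhere, and convolution preserves these bounds.
\end{proof}

We now define the oracle. Let $k(x)$ be the largest $j$ with $|z_j|>\tau\nu(x)/2$, or $0$ if there is none, and set
$$
H(x)=\nabla^2f^{[k]}(x)\qquad\text{with }k=k(x).
$$
Let $P_i$ be the orthogonal projector onto the complement of $u_1,\dots,u_i$ in $\RR^n$.

\begin{lem}\label{oracle}
The oracle $H$ satisfies Assumption \ref{assH}. Moreover, suppose that $0\le i<p$ and
\begin{equation}\label{hidden}
|u_j^Tx|\le\tfrac\tau2\|P_ix\|\qquad\text{for all }j>i .
\end{equation}
Then $H(x)$ is determined by $x,u_1,\dots,u_i$, and $f=f^{[i+1]}$ in a neighbourhood of $x$.
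\end{lem}
\begin{proof}
Let $k=k(x)$. If $k=p$ then $H(x)$ is exact, so let $k<p$. Since $\nu\ge\tau$ and $\|\nabla\nu\|\le2$, we have $|z_j|\le\tau\nu$ for all $j>k$ throughout the ball $\mathcal B$ of radius $\tau^2/4$ around $x$. On $\mathcal B$, therefore, $\nu=\nu^{[k]}$ and the links $j>k$ vanish. Up to a linear term, $\phi$ and $\phi^{[k]}$ differ on $\mathcal B$ only in link $k$, where $z_k-z_{k+1}$ is replaced by $z_k$.

We compare (\ref{second}) for the two functions at almost every point of $\mathcal B$. The terms containing $\nu''$ differ by at most $2c\tau\nu''|z_{k+1}|\le c\gamma^2$. By (\ref{mask}), $|u_{k+1}^Td|\le\sqrt2\gamma$. For the last sum in (\ref{second}) there are two cases.

If $|z_k|<3\tau\nu$, which includes the case $k=0$, then also $|u_k^Td|\le\sqrt2\gamma$. For both functions the $k$-th term then lies in $[0,16c\gamma^2]$.

If $|z_k|>3\tau\nu$, then link $k$ is active in both functions, with the same sign. The two terms are $c\alpha_k^2$ and $c(\alpha_k+u_{k+1}^Td)^2$, and they differ by at most
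$$
2\sqrt2\,c|\alpha_k|\gamma+2c\gamma^2\le2\sqrt c\,\big(c\alpha_k^2+\gamma^2/2\big)+2c\gamma^2 .
$$

In both cases (\ref{secondlow}) yields
$$|\phi''-(\phi^{[k]})''|\le(2\sqrt c+34c)\phi''\le\delta\phi''.$$
Integrating against the mollifier proves the first claim.

Now assume (\ref{hidden}). Since $\nu^{[i]}(x)\ge\|P_ix\|$, we have $|z_j|\le\tau\nu^{[i]}(x)/2$ for $j>i$. Thus $\nu^{[i]}(x)$ solves the equation defining $\nu(x)$, and the two coincide. It follows that $k(x)\le i$, and that $k(x)$ and $H(x)$ can be computed from $x,u_1,\dots,u_i$. On $\mathcal B$ we have $\nu=\nu^{[i+1]}$, and the links $j>i$ vanish in both $\phi$ and $\phi^{[i+1]}$. So these functions agree on $\mathcal B$, and $f=f^{[i+1]}$ near $x$.
\end{proof}

\begin{lem}\label{far}
If $\hat x$ satisfies (\ref{hidden}) with $i=N$, then $\|\hat x-x^*\|>\epsilon\|x^*\|$.
\end{lem}
\begin{proof}
By the choice of $\rho$ and $\omega_p$, the minimizer of $q$ is $y^*=\sum_{j=1}^p\rho^ju_j$. The number $\vartheta=-\ln\rho$ satisfies $2\sinh(\vartheta/2)=1/M$, so $0.95/M\le\vartheta\le1/M$. In particular $\rho^{2M}\le0.15$ and $\rho^N\ge5\epsilon$. Summing geometric series,
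\begin{equation}\label{geo}
\sum_{j=1}^p\rho^j\le M,\qquad\|y^*\|^2\ge\frac M{20},\qquad\|P_Ny^*\|^2\ge0.85\rho^{2N}\|y^*\|^2>16\epsilon^2\|y^*\|^2 .
\end{equation}
The upper bound on the Huber terms gives $\nu(y^*)\le\tau+6\tau M\le7\tau M$. By Lemma \ref{hard}, $q\le f\le q+\nu^2/2+\tau^4/4$. Hence
$$
\tfrac\mu2\|x^*-y^*\|^2\le q(x^*)-q(y^*)\le f(y^*)-q(y^*)\le25\tau^2M^2,
$$
and so $\|x^*-y^*\|^2\le\epsilon^2M/50\le\epsilon^2\|y^*\|^2$.

Suppose that $\|\hat x-x^*\|\le\epsilon\|x^*\|$. Then $\|\hat x-y^*\|\le3\epsilon\|y^*\|$ and $\|\hat x\|\le2\|y^*\|$. By (\ref{hidden}), the projection of $\hat x$ on the span of $u_{N+1},\dots,u_p$ has norm at most $\frac\tau2\sqrt{2M}\,\|\hat x\|\le\epsilon\|y^*\|$. Therefore $\|P_Ny^*\|\le4\epsilon\|y^*\|$, which contradicts (\ref{geo}).
\end{proof}

\begin{teo}\label{lower}
Let $M=\delta\sqrt\kappa/50\ge1$, $\epsilon\in(0,1/5)$ and $Q\ge1$. If
\begin{equation}\label{dim}
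n\ge\frac{1600\,\kappa M}{\epsilon^2}\ln\frac{8QM^2}{\epsilon^2},
\end{equation}
then
$$
N_\epsilon(Q)>\frac{\delta\sqrt\kappa}{50}\,\ln\frac1{5\epsilon}.
$$
This remains true if each gradient evaluation returns $f$ and all its derivatives.
\end{teo}
\begin{proof}
Draw $(u_1,\dots,u_p)$ uniformly among orthonormal systems. Take an algorithm with at most $N$ exact evaluations and $Q$ Hessian queries, and fix its random seed. Consider the simulated run in which, after $i$ exact evaluations, every answer is computed by the formulas that are valid under (\ref{hidden}). That is, Hessian queries are answered from $u_1,\dots,u_i$, and the next exact evaluation is answered from $f^{[i+1]}$.

In this run, a point $x$ chosen after $i$ exact evaluations depends only on $u_1,\dots,u_i$. Conditionally on these vectors, each $u_j$ with $j>i$ is uniform on the unit sphere of the range of $P_i$, whose dimension is at least $n/2$. By the standard bound on spherical caps, the inequality in (\ref{hidden}) fails for a given $j$ with probability at most $2e^{-n\tau^2/16}$. The same applies to the output, with $i=N$.

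There are at most $Q+N+1\le2Qp$ points. By (\ref{dim}), all of them satisfy (\ref{hidden}) except with probability $4Qp^2e^{-n\tau^2/16}\le1/2$. When they do, the simulated run coincides with the real one by Lemma \ref{oracle}, and the output is not accurate by Lemma \ref{far}. Averaging over the seed, there is a choice of $u_1,\dots,u_p$ on which the algorithm fails with probability at least $1/2$.
\end{proof}

\section{The critical accuracy}\label{sec6}

We can now collect the three bounds.

\begin{teo}\label{main}
There are absolute constants $c_0,c_1>0$ such that the following hold for all $n$, $\kappa\ge1$, $\delta\in(0,1)$ and $0<\epsilon\le1/20$.
\begin{enumerate}
\item[(i)] If $\delta\le c_0/\sqrt{\min\{\kappa,\,n\ln^3(4\kappa)\}}$, then $N_\epsilon(Q)=O(\ln(\kappa/\epsilon))$ for some $Q$ polynomial in $n$, $\kappa$ and $\ln(1/\epsilon)$.
\item[(ii)] For every $Q\ge2$,
$$
N_\epsilon(Q)\ge c_1\min\Big\{\delta\sqrt\kappa,\ \Big(\frac{\delta^2n}{\ln(nQ)}\Big)^{1/3}\Big\}.
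$$
\item[(iii)] Let $\delta\sqrt\kappa\ge50$ and $\epsilon\le1/\kappa$. If $Q$ is at least the polynomial of Theorem \ref{upper1} and $n$ satisfies (\ref{dim}), then $N_\epsilon(Q)=\Theta\big(\delta\sqrt\kappa\ln(1/\epsilon)\big)$.
\end{enumerate}
\end{teo}
\begin{proof}
Item (i) follows from Theorem \ref{upper1} and from Theorem \ref{upper2} with $\theta=1/112$. Item (iii) follows from Theorems \ref{upper1} and \ref{lower}.

For (ii), let $M$ be the right-hand side, with $c_1\le1/50$. Hessians do not determine the linear part of $f$, so $N_\epsilon(Q)\ge1$ and we may suppose $M\ge1$. Let $\kappa'=2500M^2/\delta^2\le\kappa$. Then $\kappa'M\le2500c_1^3n/\ln(nQ)$ and $M^2\le n$. For $c_1$ small enough, (\ref{dim}) therefore holds with $\kappa'$ in place of $\kappa$ and with $\epsilon=1/20$. The functions with condition number $\kappa'$ form a subclass of ours, so Theorem \ref{lower} gives $N_\epsilon(Q)\ge M\ln4\ge M$.
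\end{proof}

Methods with inexact Hessians are often analyzed under a bound on the absolute error. The local result of \cite{BFM} needs this error to be smaller than $\mu$. The optimal global rates in \cite{Aga} contain a term proportional to it, together with a term involving the Lipschitz constant of the Hessian. A relative error $\delta$ only guarantees an absolute error $\delta L$. This route therefore leads to a count of order $\sqrt{\delta\kappa}$ and to the threshold $\delta\approx1/\kappa$. Theorem \ref{main} shows that the correct quantities are $\delta\sqrt\kappa$ and $1/\sqrt{\min\{n,\kappa\}}$.

The lower bounds of \cite{ASS} charge for every Hessian, and \cite{ABSZ,DCJ} treat Hessians as the expensive resource. Our model is the opposite one. The exponent $1/3$ in item (ii) also occurs in Nemirovski's lower bound for parallel optimization \cite{Nem}, and a term that keeps unexplored directions hidden is used in \cite{BJLLS}. In those papers the many queries of a round are nonadaptive. Here they are fully adaptive, and it is the noise that makes them uninformative.

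The lower bound applies to any guarantee that relies only on the accuracy of the estimates. More structure can help. For instance, if $H$ is the Hessian of a known function, then the Bregman gradient method has a rate depending on $\delta$ alone \cite{LFN}. Algorithm \ref{algo2} can be read as a substitute for that method when no such function exists.

One range remains open. Above the threshold, and when $n$ is too small for (\ref{dim}), we have not determined the exact growth of $N_\epsilon(Q)$. Up to logarithmic factors, it lies between the bound in item (ii) and $\min\{\delta\sqrt\kappa,n\}$, where the bound $n$ comes from cutting plane methods \cite{NY}.

\end{document}
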